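# Globally Optimal Cost-Aware Front-Door Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear front-door model, mediators and response can be measured in stages to save cost. Mareis and Drton (2026) optimized the sampling probabilities over one augmentation class of estimators and left open the optimization over all regular asymptotically linear (RAL) estimators. We solve this unrestricted problem. We derive the observed-data efficient influence function in closed form and show that the optimal designs are nested threshold rules, one of which is always deterministic. Under fourth moments, a procedure with a small pilot attains the optimal variance without knowledge of the distribution. The restricted optimum can be worse by an unbounded factor, even for Gaussian errors. For constant mediator and response costs $c_1,c_2$, leaving the causal order of measurement reduces the variance by at most the factor $1+c_1/c_2$, and this constant is sharp.

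**Keywords:** Causal inference, experimental design, front-door model, multi-phase sampling, semiparametric efficiency

## 1. Introduction

Mediators make it possible to estimate the effect of a treatment $X_t$ on a response $X_r$ despite hidden confounding. When mediators and response are expensive, the attainable precision depends both on who is measured and on how the data are analysed. This paper optimizes the two choices jointly, over all staged designs and all RAL estimators.

Consider a cohort in which baseline covariates and dose are on file. For each patient, the investigator decides whether to order a biomarker assay and, having seen the assay, whether to pay for follow-up. An analysis by inverse probability weighting alone needs some patients of every kind. An efficient analysis can use the model to transfer information between patients, so the budget can be concentrated on the most informative ones.

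We work in the model of Mareis and Drton (2026), henceforth MD, with structural equations $X=\beta X+\varepsilon$. Their main result (MD, Thm. 11) optimizes the design over the augmentations of a single full-data influence function and yields randomized square-root rules. They leave open both efficiency beyond this class and designs that depart from the causal order.

Our analysis draws on the theory of coarsened data (Robins et al., 1994; Tsiatis, 2006) and of regression with unknown error density (Bickel, 1982). For a single selection step, Wang et al. (2023) show that square-root rules are optimal when the full-data model is unrestricted. Tao et al. (2020) optimize the efficiency bound for regression on an expensive covariate by a Neyman–Pearson argument. Chiba and Morikawa (2026, Thm. A.1.18) characterize optimal inclusion probabilities in general semiparametric models through a projection equation, in a framework that assumes positivity. Threshold rules are classical for one-stage subsampling in parametric regression (Sahm and Schwabe, 2001; Pronzato and Wang, 2021; Reuter and Schwabe, 2023), as is duality in optimal design (Pukelsheim, 1993). The present problem has two nested decisions, unknown error laws and hidden confounding, and its solution can violate positivity.

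**Contribution.** We prove the following results.

- **Theorem 6** gives the observed-data efficient influence function for every design that produces complete cases with positive probability.
- **Theorem 8**, our main result, removes the restriction from MD's Theorem 11. It determines the smallest variance over all RAL estimators and designs and characterizes the optimal designs. Under symmetry, Corollary 10 makes them explicit.
- **Theorem 9** attains this variance without prior knowledge of the distribution.
- **Theorem 12** determines the exact worst-case price of measuring in causal order.

Section 5 shows that the gain over the restricted optimum is unbounded within one fixed Gaussian model as the costs vary.

## 2. Front-Door Model with Staged Measurements

We recall the model of MD, with shorter names for the errors.

**Definition 1.** Let $X=(X_C,X_t,X_M,X_r)$ have components of dimensions $d_C,1,d_M,1$, where $d_C,d_M\ge1$. Let $\mathcal B$ be the space of matrices that vanish outside the *free positions* $tC,\,MC,\,Mt,\,rC,\,rM$. The model $\mathcal M_1$ consists of the laws of
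$$X=(I-\beta)^{-1}\varepsilon,\qquad \beta\in\mathcal B,\qquad \varepsilon=(C,T,U,R),$$
where $\varepsilon$ is centered, square-integrable and absolutely continuous, and the three *blocks* $C$, $(T,R)$ and $U$ are independent. The causal effect is $\xi=\beta_{rM}\beta_{Mt}$.

Write $\Sigma=\mathrm{Var}(U)$ and $R^\perp=R-E[R\mid T]$. Conditioning on $X_{C,t}$ is the same as conditioning on $(C,T)$, and likewise for $X_{C,t,M}$ and $(C,T,U)$.

**Definition 2.** A *design* is a pair $\pi=(\pi_1,\pi_2)$ of measurable functions with values in $[0,1]$. After $X_{C,t}$ is recorded, $X_M$ is measured with probability $\pi_1(X_{C,t})$. If it is, $X_r$ is measured with probability $\pi_2(X_{C,t,M})$. We observe $\Delta\in\{1,2,\infty\}$ and $G_\Delta(X)$, where $G_1(X)=X_{C,t}$, $G_2(X)=X_{C,t,M}$ and $G_\infty(X)=X$. The resulting model is $\mathcal M_\pi$.

Put $D_1=I(\Delta\ge2)$, $D_2=I(\Delta=\infty)$, $q_1=\pi_1$ and $q_2=\pi_1\pi_2$. We identify a design with $q=(q_1,q_2)$, up to null sets, and form mixtures and multiples in these coordinates.

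The three measurements cost $c_0$, $c_1(X_{C,t})$ and $c_2(X_{C,t,M})$, where $c_1,c_2$ are positive and integrable. With a per-unit budget $b_0$, write
$$K(\pi)=E[q_1c_1+q_2c_2],\qquad b=b_0-c_0\in\big(0,E[c_1+c_2]\big].$$

## 3. Background on Efficient Estimation

We assume throughout that the true law has finite Fisher information. This plays the role of MD's Assumption 4.

**Assumption 3.** The square roots of the densities of $(T,R)$ and of $U$ have square-integrable weak gradients.

Let $(s_t,s_r)$ and $s_M$ be the location scores $-\nabla f/f$ of these two densities. For every coordinate $i$ of these blocks, integration by parts gives
$$E[s_i]=0,\quad E[s_i\varepsilon_l]=I(i=l),\quad E[s_r\mid T]=0,\quad E[s_rR\mid T]=1. \tag{1}$$
Hence $J=E[s_Ms_M^\top]$ is positive definite and $j(T)=E[s_r^2\mid T]$ is positive.

Let $S$ be the vector of products $s_i\varepsilon_l$ over the free positions $(i,l)$. If $a$ lists the free entries of $A\in\mathcal B$, then
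$$a^\top S=s_tA_{tC}C+s_M^\top(A_{MC}C+A_{Mt}T)+s_r(A_{rC}C+A_{rM}U).$$
Let $\Lambda$ consist of the sums $k=k_C(C)+k_{tr}(T,R)+k_M(U)$ of centered square-integrable functions with $E[k\varepsilon]=0$.

**Lemma 4.** The tangent space of $\mathcal M_1$ is $\mathscr T=\{h=a^\top S+k: A\in\mathcal B,\ k\in\Lambda\}$. The derivative of $\xi$ is the bounded linear functional
$$\dot\xi(h)=\beta_{rM}A_{Mt}+A_{rM}\beta_{Mt}=:\nabla\xi^\top a.$$

Split any $h$ by stage into $h_0=E[h\mid X_{C,t}]$, $h_1=E[h\mid X_{C,t,M}]-h_0$ and $h_2=h-h_0-h_1$. The observed-data score is the conditional expectation of the full-data score (van der Vaart, 1998, Sec. 25.5), so
$$h^\Delta=h_0+D_1h_1+D_2h_2,\qquad Q_\pi(h):=E[(h^\Delta)^2]=E[h_0^2+q_1h_1^2+q_2h_2^2]. \tag{2}$$

A centered, square-integrable function $\varphi$ of the observed data is an *influence function* if $E[\varphi h^\Delta]=\dot\xi(h)$ for all $h\in\mathscr T$. By Le Cam's third lemma, an asymptotically linear estimator is regular exactly when its linear term has this property. Since $E[(\varphi-h^\Delta)^2]\ge0$, its asymptotic variance is at least
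$$V(\pi):=\sup_{h\in\mathscr T}\{2\dot\xi(h)-Q_\pi(h)\}. \tag{3}$$
If an influence function exists, its projection onto the closure of the observed scores is the efficient one, and has variance $V(\pi)$. Rescaling $h$ in (3) shows that, for $\kappa>0$,
$$Q_{\pi'}\ge\kappa Q_\pi\quad\Longrightarrow\quad V(\pi')\le V(\pi)/\kappa. \tag{4}$$

**Problem 5** (MD, Problem 5). Minimize the asymptotic variance over all RAL estimators of $\xi$ in $\mathcal M_\pi$ and all continuous, strictly positive designs with $K(\pi)=b$.

MD consider only augmentations of the full-data influence function
$$\varphi^{\rm MD}=\beta_{rM}UT/\mathrm{Var}(T)+R^\perp U^\top\Sigma^{-1}\beta_{Mt}.$$
The best of these weights the two summands by $D_1/q_1$ and $D_2/q_2$ (MD, Lemmas 8 and 10). The variance of their optimized procedure is therefore at least
$$V^{\rm res}=\inf_{K(\pi)\le b}E\Big[\frac{g_1}{q_1}+\frac{g_2}{q_2}\Big], \tag{5}$$
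where $g_1=\beta_{rM}\Sigma\beta_{rM}^\top T^2/\mathrm{Var}(T)^2$ and $g_2=\mathrm{Var}(R\mid T)(U^\top\Sigma^{-1}\beta_{Mt})^2$.

## 4. Optimal Causal Effect Estimation

We first compute $V(\pi)$, then show that estimators reach it, and finally minimize it. Appendix A outlines how the results depend on each other, and Appendix B contains the proofs.

### 4.1 Efficient Influence Function in $\mathcal M_\pi$

Let $w(T)=E[q_2\mid T]$ and define the column vector
$$Y=\big(T,\ D_1U,\ E[R\mid T]+D_2R^\perp/w(T)\big).$$
The last entry is omitted if $E[(R^\perp)^2/w(T)]=\infty$.

**Theorem 6.** Let $\pi$ be any design with $E[q_2]>0$, and set
$$\begin{aligned}S^{\rm eff}={}&S_0+D_1\big(S_1-E[S_1\mid U,D_1=1]\big)+D_2\big(S_2-E[S_2\mid T,R,D_2=1]\big)\\&+E[S^\Delta Y^\top]\,E[YY^\top]^{-1}Y.\end{aligned} \tag{6}$$
Then $\mathcal I_\pi=\mathrm{Var}(S^{\rm eff})$ is positive definite. The efficient influence function for $\xi$ in $\mathcal M_\pi$ is $\nabla\xi^\top\mathcal I_\pi^{-1}S^{\rm eff}$, and $V(\pi)=\nabla\xi^\top\mathcal I_\pi^{-1}\nabla\xi$.

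The first line of (6) centers the regressors among the selected units, without inverse weighting. The second line recovers the information in $E[\varepsilon]=0$. With complete data $S^{\rm eff}=S$, and by (1) the efficient influence function is
$$\varphi^F=\frac{T\,\beta_{rM}J^{-1}s_M}{\mathrm{Var}(T)}+\frac{s_r\,U^\top\Sigma^{-1}\beta_{Mt}}{E[s_r^2]}. \tag{7}$$
This equals $\varphi^{\rm MD}$ for Gaussian errors but not in general. The full-data efficiency asserted in MD's Theorem 6 holds only where the two functions coincide.

### 4.2 Efficient Estimators and Optimal Propensities

Write $p_\delta=P(\Delta=\delta\mid X)$, a known function of $G_\delta(X)$, and suppose that $p_\infty$ is bounded away from zero. Let $\hat P$ be the empirical distribution of the complete cases with weights proportional to $W=D_2/p_\infty$.

Let $\hat\beta$ solve $\hat P\,m((I-\hat\beta)X)=0$, where $m(\varepsilon)$ lists the products $\varepsilon_i\varepsilon_l$ over the free positions. Thus $X_t$ is regressed on $X_C$, and $X_M$ on $X_{C,t}$. Then $X_r$ is regressed on $X_{C,M}$, with $X_C$ and the mediator residuals as instruments.

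We correct this estimator with statistics that estimate zero throughout the model. Let $\hat\chi(\omega)=\hat P\exp(i\omega^\top(I-\hat\beta)X)$, and let $\omega^1,\omega^2,\omega^3$ be the coordinate projections of $\omega$ onto the three blocks. Enumerate as $\hat\Gamma_1,\hat\Gamma_2,\dots$ the real and imaginary parts, for rational vectors $\omega$, of

- (a) the coordinates of $\hat PX$;
- (b) $\hat\chi(\omega)-\hat\chi(\omega^1)\hat\chi(\omega^2)\hat\chi(\omega^3)$;
- (c) the sample means of $\{I(\Delta=\delta)-Wp_\delta\}\exp(i\omega^\top G_\delta(X))$, for $\delta\neq\infty$.

Approaching an efficiency bound through many moment restrictions follows Chamberlain (1987) and Newey (1988). For the use of characteristic functions, see Feuerverger and McDunnough (1981).

**Lemma 7.** For every finitely supported sequence $\alpha$, the estimator
$$\hat\xi_n(\alpha)=\hat\beta_{rM}\hat\beta_{Mt}+\sum_k\alpha_k\hat\Gamma_k$$
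is RAL at every law in $\mathcal M_1$ that satisfies Assumption 3. Its asymptotic variance $v(\pi,\alpha)$ satisfies $\inf_\alpha v(\pi,\alpha)=V(\pi)$.

We now optimize the design. For a score $h\in\mathscr T$ and a price $\lambda\ge0$, define the leverages and the net gains
$$\ell_1=E[h_1^2\mid X_{C,t}],\qquad \ell_2=E[h_2^2\mid X_{C,t,M}],$$
$$N_2=\ell_2-\lambda c_2,\qquad N_1=\ell_1-\lambda c_1+E[N_2^+\mid X_{C,t}].$$
The last term of $N_1$ is the value of the option to measure the response later. Set
$$\Psi(h,\lambda)=2\dot\xi(h)-E[h_0^2]-\lambda b-E[N_1^+]. \tag{8}$$
A design is called *optimal* if it minimizes $V(\pi)$ subject to $K(\pi)\le b$.

**Theorem 8.**

1. The function $\Psi$ is concave, and the infimum in Problem 5 equals
$$V^*:=\min_{K(\pi)\le b}V(\pi)=\max_{h\in\mathscr T,\ \lambda\ge0}\Psi(h,\lambda).$$
Both displayed extrema are attained.
2. Fix a maximizer $(h^*,\lambda^*)$, with net gains $N_1,N_2$. Every optimal design satisfies, almost surely,
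$$I(N_1>0)\le\pi_1\le I(N_1\ge0),\qquad I(N_2>0)\le\pi_2\le I(N_2\ge0)\ \text{ on }\{\pi_1>0\}. \tag{9}$$
A design of cost $b$ that satisfies (9) is optimal if and only if $h^{*\Delta}$ is an influence function under it. If $N_1$ and $N_2$ are almost surely nonzero, the unique optimal design is $\pi_k^*=I(N_k>0)$, $k=1,2$.
3. Some optimal design takes only the values $0$ and $1$.
4. Suppose $\beta_{Mt}\ne0$ and $c_2$ depends only on $X_{C,t}$. Then the coefficient $A^*_{rM}$ of $h^*$ is nonzero. After measuring $X_M$, every optimal design skips the response exactly when $A^*_{rM}X_M$ lies in a bounded, possibly empty, interval determined by $X_{C,t}$.

The optimal design depends on the unknown law. The next theorem shows that learning it costs nothing to first order.

**Theorem 9.** Let $c_1+c_2=O(1+\|x\|^2)$. There is a procedure, depending only on the dimensions, costs and budget, that measures $\lceil\sqrt n\rceil$ units completely and then chooses a continuous positive design and an estimator for the remaining units. At every law in $\mathcal M_1$ with finite fourth moments that satisfies Assumption 3, its expected cost per unit is at most $b_0+o(1)$ and
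$$\sqrt n(\hat\xi_n-\xi)\rightsquigarrow\mathcal N(0,V^*).$$
The estimator is regular, and the pilot supplies a consistent estimate of $V^*$.

### 4.3 Explicit Front-Door and Back-Door Designs

Under symmetry the maximizing score can be written down. The distributional conditions below cover the Gaussian and multivariate $t$ errors simulated by MD. Put
$$v_1=\beta_{rM}J^{-1}\beta_{rM}^\top,\qquad v_2=\beta_{Mt}^\top\Sigma^{-1}\beta_{Mt},\qquad Z=v_2^{-1/2}\beta_{Mt}^\top\Sigma^{-1}U.$$

**Corollary 10.** Let $c_1,c_2$ be constant, $b<c_1+c_2$ and $v_1,v_2>0$. Let $(T,R)$ have the same law as $-(T,R)$, and let $U$ be elliptical with a positive density. Then
$$V^*=\min_{K(\pi)\le b}\Big\{\frac{v_1}{\mu_1}+\frac{v_2}{\mu_2}\Big\},\qquad \mu_1=E[q_1T^2],\quad\mu_2=E[q_2\,j(T)Z^2]. \tag{10}$$
Rule (9) holds with $\ell_1=v_1T^2/\mu_1^2$ and $\ell_2=v_2j(T)Z^2/\mu_2^2$, evaluated at the minimizer. No strictly positive design is optimal, and $V^*<V^{\rm res}$.

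If moreover $j$ is constant, as it is for Gaussian $(T,R)$, the unique optimal design is
$$\pi_1^*=I(|T|>\tau),\qquad\pi_2^*=I(|Z|>\zeta).$$
Here $\tau,\zeta\ge0$ minimize
$$\frac{v_1}{E[T^2I(|T|>\tau)]}+\frac{v_2}{j\,P(|T|>\tau)\,E[Z^2I(|Z|>\zeta)]} \tag{11}$$
subject to $P(|T|>\tau)\{c_1+c_2P(|Z|>\zeta)\}\le b$.

In this setting Problem 5 has no minimizer among positive designs. Its infimum is approached by smoothing the threshold rule.

All arguments remain valid when $R$, $X_r$ and the second stage are deleted. This gives the back-door design, which agrees with the tail rule of parametric regression (Reuter and Schwabe, 2023).

**Corollary 11.** Consider estimating $\beta_{Mt}$ from $X_{C,t,M}$, with $d_M=1$, symmetric $T$ and constant $c_1\ge b$. The optimal design is $\pi_1^*=I(|T|>\tau)$, where $P(|T|>\tau)=b/c_1$. The infimum of the asymptotic variance is $1/(J\,E[T^2I(|T|>\tau)])$.

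### 4.4 Designs Outside the Causal Order

Let $c_1,c_2$ be constant. In a *free-order design*, the experimenter sees $X_{C,t}$ and then stops, measures $X_M$, or measures $X_r$. The remaining variable may be measured afterwards. Each decision may be randomized and may use everything seen so far on that unit.

This adds the pattern $G_3(X)=X_{C,t,r}$ and includes response-dependent sampling of mediators. Let $V^{\rm free}$ be the infimum of the asymptotic variance over all RAL estimators and all such designs of cost at most $b$.

**Theorem 12.** Every law satisfies
$$V^{\rm free}\le V^*\le\Big(1+\frac{c_1}{c_2}\Big)V^{\rm free}.$$
For all $c_1,c_2>0$ and $0<b\le c_2$, the supremum of $V^*/V^{\rm free}$ over the laws with $V^*>0$ equals $1+c_1/c_2$.

The causal order is therefore nearly optimal whenever the response is much more expensive than the mediators.

## 5. Numerical Results

Take $d_M=1$, $\beta_{Mt}=\beta_{rM}=1$ and Gaussian errors with $\mathrm{Var}(T)=\mathrm{Var}(U)=\mathrm{Var}(R\mid T)=1$. Let $c_1=b=1$ and $c_2>1$. Here $\varphi^{\rm MD}=\varphi^F$, so any gap is caused by the restriction to one augmentation class.

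**Proposition 13.** In this model, $V^*/V^{\rm res}=O(1/\log c_2)$ as $c_2\to\infty$.

*Proof.* We have $g_1=T^2$ and $g_2=U^2$. The Cauchy–Schwarz inequality applied to (5) gives
$$V^{\rm res}\ge\big(E\sqrt{g_1c_1}+E\sqrt{g_2c_2}\big)^2/b=(E|T|)^2(1+\sqrt{c_2})^2.$$
In (11), choose $P(|T|>\tau)=1/2$ and $P(|Z|>\zeta)=1/c_2$. This design costs $1$ and gives $V^*\le1.08+2c_2/\zeta^2$. Finally, $\zeta^2\sim2\log c_2$. ∎

Table 1 evaluates this lower bound, and expression (11) for this design.

| $c_2$ | $V^{\rm res}$ at least | $V^*$ at most | Variance reduction at least |
|---|---|---|---|
| 4 | 5.72 | 3.85 | 32% |
| 10 | 11.02 | 5.63 | 48% |
| 100 | 77.03 | 24.75 | 67% |

*Table 1: Gains over the restricted optimum at equal budget, computed from normal tail integrals.*

## 6. Conclusion

Optimizing over all RAL estimators changes the form of the best front-door design. Square-root probabilities give way to nested thresholds, randomization becomes unnecessary, and the variance can fall by an arbitrarily large factor. For constant costs, freeing the order of measurement yields a further factor of at most $1+c_1/c_2$.

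These results are asymptotic. Our estimators reach $V^*$ through positive designs, and we do not construct an efficient estimator under a design with zero probabilities. The tuning sequence in Theorem 9 comes from a diagonal argument and is not explicit. Threshold designs also rely heavily on linearity. By (4), reserving a fraction $\eta$ of the budget for uniform complete sampling, which permits model checks, increases the bound by at most the factor $1/(1-\eta)$.

## Appendix A. Structure of the Results

- Lemma 4 supplies the scores, and with them the lower bound (3). Theorem 6 evaluates this bound.
- Lemma 7 shows that the bound is sharp for designs bounded away from zero.
- The information (2) is affine in $q$. Theorem 8 follows by a minimax exchange, backward induction and Lemma 7.
- Theorem 9 selects from a countable family of designs and estimators built in the proof of Theorem 8.
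- Corollary 10 locates $h^*$ in a two-dimensional space.
- Theorem 12 uses Lemma 7 with one more observation pattern.

## Appendix B. Proofs

We use one elementary fact repeatedly. A dense subspace of a Hilbert space meets every closed subspace of finite codimension in a dense subset of the latter.

### B.1 Proof of Lemma 4: Tangent Space of $\mathcal M_1$

Under Assumption 3, both densities have integrable weak gradients. Integration by parts with a cutoff gives $E[s_i\psi]=E[\partial_i\psi]$ for Lipschitz functions $\psi$ of the block. The same holds for almost every conditional density of $R$ given $T$. This proves (1). By independence, if $\phi$ is a product of Lipschitz functions of the three blocks, then
$$E[\phi(\varepsilon)\,a^\top S]=E[\nabla\phi(\varepsilon)^\top A\varepsilon]. \tag{12}$$

Each entry of $S$ or of $m(\varepsilon)$ is a product of centered functions of two different blocks. It is therefore square-integrable and orthogonal to all functions of a single block. Thus $S\perp\Lambda$, and $\mathscr T$ is closed. By (12), $E[m(\varepsilon)h]$ consists of
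$$A_{tC}\mathrm{Var}(C),\quad A_{MC}\mathrm{Var}(C),\quad A_{rC}\mathrm{Var}(C),\quad A_{Mt}\mathrm{Var}(T),\quad A_{rM}\Sigma+\mathrm{Cov}(R,T)A_{Mt}^\top.$$
So $a$ is a bounded linear function of $h$.

*Paths.* Elements $k$ with bounded summands are dense in $\Lambda$. For such $k$, let $\varepsilon^\gamma$ have density $(1+\gamma k_C)(1+\gamma k_{tr})(1+\gamma k_M)$ relative to the law of $\varepsilon$. Let $P_\gamma$ be the law of $(I-\beta)^{-1}(I+\gamma A)\varepsilon^\gamma$. Substitution shows that $P_\gamma\in\mathcal M_1$, with coefficients
$$\begin{gathered}\beta^\gamma_{tC}=\beta_{tC}+\gamma A_{tC},\qquad\beta^\gamma_{Mt}=\beta_{Mt}+\gamma A_{Mt},\qquad\beta^\gamma_{rM}=\beta_{rM}+\gamma A_{rM},\\ \beta^\gamma_{MC}=\beta_{MC}+\gamma(A_{MC}-A_{Mt}\beta^\gamma_{tC}),\\ \beta^\gamma_{rC}=\beta_{rC}+\gamma\{A_{rC}-A_{rM}(\beta^\gamma_{MC}+\beta^\gamma_{Mt}\beta^\gamma_{tC})\}\end{gathered}$$
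and response error $R^\gamma-\gamma A_{rM}\beta_{Mt}^\gamma T^\gamma$. This gives the formula for $\dot\xi$. It also shows that $A\mapsto\dot\beta$ is a linear bijection of $\mathcal B$.

The map $I+\gamma A$ is a composition of three shears, which translate $R$, then $U$, then $T$ by linear functions of other blocks. Each shear acts as a strongly continuous unitary group on $L^2(dx)$. Let $p$ be the density of $\varepsilon$. Assumption 3 and dominated convergence show that the orbit of $\sqrt p$ under the shear of component $i$ has $L^2$-derivative $\frac12s_i^\top(A\varepsilon)_i\sqrt p$ at zero. By the product rule, $P_\gamma$ is differentiable in quadratic mean with score $a^\top S+k$.

Conversely, regular submodels for the errors preserve independence and zero means, so their scores lie in $\Lambda$. (As usual, second moments are locally bounded along submodels.) Varying $\beta$ alone gives a score $a^\top S+\text{const}\cdot Ts_r$, with $A_{Mt}=\dot\beta_{Mt}$ and $A_{rM}=\dot\beta_{rM}$. By (1), the last term lies in $\Lambda$ whenever it is square-integrable. ∎

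### B.2 Proof of Theorem 6: Efficient Influence Function in $\mathcal M_\pi$

We project $S^\Delta$ off the closure $\Lambda^\Delta$ of the observed nuisance scores. Write $k_{tr}=k_t(T)+k_r(T,R)$ with $E[k_r\mid T]=0$, so that
$$k^\Delta=k_C+k_t+D_1k_M+D_2k_r.$$
The error $U$ is independent of $(C,T,D_1)$. Given $T$, the error $R$ is independent of $(C,U,\Delta)$. Hence the four summands lie in mutually orthogonal spaces. Let $\mathcal K$ be the closure of all such sums *without* the restriction $E[k\varepsilon]=0$.

*Projection onto $\mathcal K$.* With $\bar s=E[s_t\mid T]$, we have
$$a^\top S_0=\bar sA_{tC}C,\qquad a^\top S_1=s_M^\top(A_{MC}C+A_{Mt}T),$$
$$a^\top S_2=(s_t-\bar s)A_{tC}C+s_r(A_{rC}C+A_{rM}U).$$
The term $S_0$ is orthogonal to $\mathcal K$. The term $D_1S_1$ is orthogonal to all but the third space, where its projection is $D_1E[S_1\mid U,D_1=1]$. The term $D_2S_2$ is orthogonal to all but the fourth, where its projection is $D_2E[S_2\mid T,R,D_2=1]$. The last function belongs to $\mathcal K$, as one sees by truncating to $\{w(T)>\eta\}$ and letting $\eta\downarrow0$. So the first line of (6) is the residual of $S^\Delta$ from $\mathcal K$.

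*Mean restrictions.* We claim that $\Lambda^\Delta=\mathcal K\ominus\mathrm{span}(C,Y)$. The restrictions for $C,T,U$ say that $k^\Delta$ is orthogonal to $C,T,D_1U$. The remaining restriction is
$$E\big[E[R\mid T]\,k_t\big]+E[R^\perp k_r]=0.$$
If $E[(R^\perp)^2/w]<\infty$, this is orthogonality to the last entry of $Y$, which lies in $\mathcal K$. The claim follows in this case.

Otherwise $\kappa_\eta=E[(R^\perp)^2/(w+\eta)]\to\infty$ as $\eta\downarrow0$. The functions $k_\eta=R^\perp/\{\kappa_\eta(w+\eta)\}$ satisfy
$$E[k_\eta\mid T]=0,\qquad E[R^\perp k_\eta]=1,\qquad E[D_2k_\eta^2]\le1/\kappa_\eta.$$
Subtracting a multiple of $k_\eta$ enforces the last restriction, preserves the others, and changes $k^\Delta$ arbitrarily little. The claim follows again.

Since $C$ is orthogonal to $S^\Delta$ and $Y$, the residual of $S^\Delta$ from $\Lambda^\Delta$ is (6).

*Invertibility.* The four terms of (6) are orthogonal, so $a^\top S^{\rm eff}=0$ forces each to vanish. The first gives $A_{tC}=0$, because $E[\bar sT]=1$. Since $J$ is positive definite, the second makes $A_{MC}C+A_{Mt}T$ constant on $\{D_1=1\}$. Since $j(T)>0$, the third makes $A_{rC}C+A_{rM}U$ a function of $T$ on $\{D_2=1\}$. Both events have positive probability, so absolute continuity gives $A=0$.

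Finally, maximizing (3) over $k$ leaves $\sup_a\{2\nabla\xi^\top a-a^\top\mathcal I_\pi a\}=\nabla\xi^\top\mathcal I_\pi^{-1}\nabla\xi$. The function $\nabla\xi^\top\mathcal I_\pi^{-1}S^{\rm eff}$ lies in the closure of the observed scores and has inner product $\nabla\xi^\top a$ with $h^\Delta$. ∎

### B.3 Proof of Lemma 7: Estimators Approaching the Bound

We use only that each $p_\delta$ is a function of $G_\delta(X)$ and that $p_\infty$ is bounded below. The proof therefore also covers free-order designs.

*Step 1: expansions.* For square-integrable $f$,
$$\hat Pf-Ef=n^{-1}\sum_iW^{(i)}\{f(X^{(i)})-Ef\}+o_P(n^{-1/2}).$$
The estimator $\hat\beta$ is a continuous function of $\hat PXX^\top$ on the positive definite matrices, so it is consistent.

Let $H$ be the Jacobian of $\beta'\mapsto E[m((I-\beta')X)]$ at $\beta$. Ordered by the rows $t,M,r$, it is block triangular. Up to sign, its diagonal blocks are $\mathrm{Var}(C)$, $\mathrm{Cov}((C,T),X_{C,t})$ and $\mathrm{Cov}((C,U),X_{C,M})$, all of which are invertible. The estimating equations are quadratic in $\beta'$, and $m(\varepsilon)$ is square-integrable. Taylor expansion therefore gives $\hat\beta$ the linear term $W\varphi_\beta$, where $\varphi_\beta=-H^{-1}m(\varepsilon)$.

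Let $\Gamma_\omega(P',\beta')$ be expression (b) computed from a law $P'$ and a matrix $\beta'$. It vanishes at the truth. Its second derivatives in $\beta'$ are bounded by a constant times $1+P'\|X\|^2$. Hence (b) has linear term $Wu_\omega$, where
$$u_\omega=\psi_\omega+\partial_\beta\Gamma_\omega(P,\beta)\varphi_\beta,\qquad\psi_\omega=e^{i\omega^\top\varepsilon}-\Pi e^{i\omega^\top\varepsilon}.$$
Here $\Pi$ is the projection onto sums of functions of single blocks. Statistic (a) has linear term $WX$, and (c) is already a centered average.

Thus $\hat\xi_n(\alpha)$ is asymptotically linear, with a linear term of the form
$$\varphi=Wu+\sum_{\delta\ne\infty}\{I(\Delta=\delta)-Wp_\delta\}f_\delta(G_\delta(X)). \tag{13}$$
The function $u=E[\varphi\mid X]$ is $\nabla\xi^\top\varphi_\beta$ plus a linear combination of the coordinates of $X$ and the real and imaginary parts of the $u_\omega$. The $f_\delta$ are trigonometric polynomials. Neither $u$ nor $f_\delta$ depends on the design, and
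$$v(\pi,\alpha)=E\Big[\frac{(u-\sum_{\delta\ne\infty}p_\delta f_\delta)^2}{p_\infty}+\sum_{\delta\ne\infty}p_\delta f_\delta^2\Big]. \tag{14}$$

*Step 2: regularity.* Take a path from B.1 with score $h$. Let $\phi$ be an entry of $m$ or a complex exponential. By the explicit form of the path, $(\gamma,\beta')\mapsto P_\gamma\phi((I-\beta')X)$ is continuously differentiable. By (12), its $\gamma$-derivative at $(0,\beta)$ is
$$E[\phi k]+E[\nabla\phi^\top A\varepsilon]=E[\phi h].$$
Differentiating the identities $P_\gamma m((I-\beta^\gamma)X)=0$ and $\Gamma_\omega(P_\gamma,\beta^\gamma)=0$ now gives
$$E[\varphi_\beta h]=\dot\beta,\qquad E[u_\omega h]=0.$$
Also $E[Xh]=0$. Therefore $E[\varphi h^\Delta]=E[uh]=\dot\xi(h)$, and the estimator is regular.

*Step 3: completeness in the full-data model.* Let a centered square-integrable $g(X)$ be orthogonal to $X$ and to all $u_\omega$. Since $A\mapsto\dot\beta$ is bijective, we can choose $a$ so that $g'=g-a^\top S$ is also orthogonal to $\varphi_\beta$. Then
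$$0=E[g'\psi_\omega]=E[(g'-\Pi g')e^{i\omega^\top\varepsilon}]$$
for all rational $\omega$, and by continuity for all $\omega$. Uniqueness of Fourier transforms gives $g'=\Pi g'$. As $g'\perp\varepsilon$, we have $g'\in\Lambda$ and so $g\in\mathscr T$. Thus $X$ and the real and imaginary parts of the $u_\omega$ span a dense subspace of $\mathscr T^\perp$, the complement of $\mathscr T$ among centered functions.

*Step 4: completeness in the observed-data model.* Let $\varphi$ be centered, square-integrable and orthogonal to all observed scores. Let $f_\delta$ be its value on $\{\Delta=\delta\}$, and let $u=E[\varphi\mid X]$. Then $u\in\mathscr T^\perp$, and (13) holds, as one checks pattern by pattern.

Step 3 approximates $u$. Trigonometric polynomials with rational frequencies approximate $f_\delta$ in $L^2(p_\delta\,dP)$. Since $p_\infty$ is bounded below, these approximations carry over to $\varphi$. So the linear terms of the $\hat\Gamma_k$ span a dense subspace of the orthogonal complement of the observed scores. Consequently, $\inf_\alpha v(\pi,\alpha)$ is the squared norm of the projection of an influence function onto the closure of the observed scores. This is $V(\pi)$. ∎

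### B.4 Proof of Theorem 8: Solution of the Optimization Problem

*Step 1: duality.* The designs form a convex, weak-\* compact set $\{0\le q_2\le q_1\le1\}$ in the product of the two $L^\infty$ spaces. Consider
$$L(\pi;h,\lambda)=2\dot\xi(h)-Q_\pi(h)+\lambda\{K(\pi)-b\}.$$
It is affine and weak-\* continuous in $q$, and concave and continuous in $(h,\lambda)$. Its supremum over $(h,\lambda)$ is $V(\pi)$ if $K(\pi)\le b$, and infinite otherwise. By iterated expectation,
$$L=2\dot\xi(h)-E[h_0^2]-\lambda b-E\big[\pi_1\{\ell_1-\lambda c_1+E[\pi_2N_2\mid X_{C,t}]\}\big].$$
Minimizing first over $\pi_2$ and then over $\pi_1$ gives $\min_\pi L=\Psi(h,\lambda)$. The minimizers are exactly the designs satisfying (9). In particular, $\Psi$ is concave and upper semicontinuous.

Sion's (1958) theorem permits the exchange of infimum and supremum for a separately continuous convex–concave function on convex sets, one of which is compact. It gives $\min_{K(\pi)\le b}V(\pi)=\sup\Psi$. The minimum is attained by compactness and lower semicontinuity.

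Let $\bar\pi$ be a constant design with $q_1=q_2=\rho>0$ and cost at most $b/2$. Then
$$\Psi(h,\lambda)\le L(\bar\pi;h,\lambda)\le2\dot\xi(h)-\rho E[h^2]-\lambda b/2.$$
The superlevel sets of $\Psi$ are thus bounded, closed and convex, and hence weakly compact. So the supremum is attained.

*Step 2: value of Problem 5.* By (3), the infimum is at least $V^*$. Conversely, let $q^*$ be optimal and put $q'=(1-\eta)q^*+\eta\bar q$ for $0<\eta<1$. This design costs less than $b$, both of its propensities are at least $\eta\rho$, and $V(\pi')\le V^*/(1-\eta)$ by (4). Lemma 7 gives a rational $\alpha$ with $v(\pi',\alpha)\le V(\pi')+\eta$.

Let $\mathcal D$ be the countable family of designs whose propensities have the form $\max(\rho',\min(1,f))$. Here $\rho'\in(0,1)$ is rational, and $f$ is a real trigonometric polynomial with rational frequencies and coefficients. The design $\pi'$ is an almost sure limit of members of $\mathcal D$ with a common $\rho'$. Along this sequence, the cost and (14) converge by dominated convergence. Letting $\eta\downarrow0$ gives
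$$V^*=\inf\{v(\pi,\alpha):\pi\in\mathcal D,\ \alpha\text{ rational},\ K(\pi)<b\}. \tag{15}$$
Mixing such a design with $q\equiv(1,1)$ raises its cost to exactly $b$. This preserves continuity and the lower bound on the propensities, and it does not increase $V$. Another application of Lemma 7 proves part 1.

*Step 3: optimal designs.* Every design with $K(\pi)\le b$ satisfies
$$V^*=\Psi(h^*,\lambda^*)\le L(\pi;h^*,\lambda^*)\le2\dot\xi(h^*)-Q_\pi(h^*)\le V(\pi). \tag{16}$$
It is optimal exactly when all three inequalities are equalities. The first equality is (9). The second holds if $K(\pi)=b$. The third says that $h^*$ maximizes (3), which means $E[h^{*\Delta}h^\Delta]=\dot\xi(h)$ for all $h\in\mathscr T$. Without ties, (9) describes a single design. That design is optimal because an optimal design exists. This proves part 2.

*Step 4: removing randomization.* We use purification in the sense of Dvoretzky et al. (1951), with the extreme-point argument of Lindenstrauss (1966).

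Let $\mathcal G\subset\mathcal F$ be $\sigma$-fields and let $\Xi$ be an integrable $\mathcal F$-measurable vector in $\mathbb R^\nu$. Suppose that some $\mathcal F$-measurable $\vartheta\in[-1,1]$ is independent of $\mathcal G$ and has no atoms. We claim that for every $\mathcal F$-measurable $f\in[0,1]$ there is an $\mathcal F$-measurable indicator $f'$ with $E[f'\Xi\mid\mathcal G]=E[f\Xi\mid\mathcal G]$.

The $[0,1]$-valued solutions form a nonempty, convex, weak-\* compact set, which has an extreme point $f'$. Suppose that $B=\{\eta<f'<1-\eta\}$ has positive probability for some $\eta>0$. The $\nu+1$ vectors $E[I_B\vartheta^l\Xi\mid\mathcal G]$, $0\le l\le\nu$, satisfy a linear relation with $\mathcal G$-measurable coefficients $z_l$, normalized by $\sum_l|z_l|=1$. The function $g=I_B\sum_lz_l\vartheta^l$ is almost surely nonzero on $B$, and both $f'\pm\eta g$ are solutions. This contradicts extremality and proves the claim.

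Let $\Xi_2$ list $c_2$ and the monomials of degree at most two in $(C,U)$. Apply the claim to $\pi_2$, with $\mathcal G=\sigma(C,T)$ and $\vartheta=\tanh U_1$, to obtain $\pi_2'$. Let $\Xi_1$ list $c_1$, the monomials of degree at most two in $C$, and $E[\pi_2\Xi_2\mid C,T]$. Apply the claim to $\pi_1$, with $\mathcal G=\sigma(T)$ and $\vartheta=\tanh C_1$, to obtain $\pi_1'$.

For every $h\in\mathscr T$, the leverages $\ell_1$ and $\ell_2$ are polynomials of degree at most two in $C$ and in $(C,U)$ respectively, with coefficients depending on $T$. Hence $Q_{\pi'}=Q_\pi$ on $\mathscr T$, and $K(\pi')=K(\pi)$. This proves part 3.

*Step 5: interval rule.* Let $\pi$ be optimal and suppose $A_{rM}^*=0$. Replace $h^*$ by $h_1^*+\eta s_r\beta_{Mt}^\top U\in\mathscr T$. This increases $2\dot\xi-Q_\pi$ by at least $2\eta\|\beta_{Mt}\|^2-O(\eta^2)$, which contradicts equality in (16). So $A_{rM}^*\ne0$.

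Given $(C,T)$, the leverage $\ell_2$ is a quadratic in $A_{rM}^*U$ with leading coefficient $j(T)>0$. Therefore $N_2\neq0$ almost surely, and $\{N_2<0\}$ corresponds to a bounded interval. Since $A_{rM}^*(X_M-U)$ is a function of $X_{C,t}$, part 4 follows. ∎

### B.5 Proof of Theorem 9: Attainment with a Pilot Sample

Enumerate the pairs $(\pi^k,\alpha^k)$ with $\pi^k\in\mathcal D$ and $\alpha^k$ rational. Write $v^k$ and $K^k$ for their variances (14) and costs. Estimate both by means over the pilot, replacing $u$ by its plug-in estimate $\hat u$. Let $\mathcal P_l$ be the set of laws in $\mathcal M_1$ with $E\|X\|^4\le l$ and $\mathrm{Var}(X)\succeq I/l$.

*Uniformity for fixed $k$ and $l$.* On $\mathcal P_l$, the matrices $\beta$ and $H^{-1}$ are bounded, because they are continuous functions of $\mathrm{Var}(X)$ on a compact set of positive definite matrices. All averages in Step 1 of B.3 have summands with uniformly bounded variances. By Chebyshev's inequality, the remainders there are uniformly $o_P(n^{-1/2})$.

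The entries of $m(\varepsilon)$ are products of independent factors, so $E[u^4]$ is uniformly bounded. Lyapunov's central limit theorem therefore applies uniformly. The function $u$ depends smoothly on $\beta$, $H^{-1}$ and finitely many moments $E[(1,X)e^{i\omega^\top\varepsilon}]$. These are estimated uniformly consistently, so $|\hat u(x)-u(x)|\le o_P(1)(1+\|x\|^2)$ uniformly.

Consequently, both of the following tend to zero uniformly on $\mathcal P_l$:

- the bounded Lipschitz distance between $\mathcal N(0,v^k)$ and the law of $\sqrt n$ times the error of estimator $k$, computed on the non-pilot units under design $\pi^k$;
- the probability that $|\hat v^k-v^k|+|\hat K^k-K^k|>1/l$.

*The procedure.* Choose increasing integers $n_l$ such that both quantities are at most $l^{-2}$ for all $n\ge n_l$, all $k\le l$ and all laws in $\mathcal P_l$. Put $l_n=\max\{l:n_l\le n\}$. This sequence tends to infinity and does not depend on the true law. Let $\hat k$ minimize $\hat v^k$ over those $k\le l_n$ with $\hat K^k\le b$, and let $\hat k=1$ if there are none. Apply pair $\hat k$ to the remaining units.

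*Analysis.* The true law lies in $\mathcal P_{l_n}$ for large $n$. With probability at least $1-1/l_n$, all estimates with $k\le l_n$ are accurate to within $1/l_n$. On this event, each fixed $k$ with $K^k<b$ is eligible for large $n$, and so $\hat v^{\hat k}\le v^k+1/l_n$. Also $K^{\hat k}\le b+1/l_n$. Scaling the selected design down to the budget and using (4) gives
$$v^{\hat k}\ge V(\pi^{\hat k})\ge V^*\,b/(b+1/l_n).$$
With (15), this shows that $\hat v^{\hat k}$ and $v^{\hat k}$ converge to $V^*$ in probability. Conditioning on the pilot gives the normal limit. The cost claim follows because $K^k\le E[c_1+c_2]$ for all $k$ and the pilot has size $o(n)$.

The local alternatives $P_{1/\sqrt n}$ from B.1 eventually lie in one $\mathcal P_l$, so both uniform bounds apply to them. The squared Hellinger distance between the pilot's laws under $P_{1/\sqrt n}$ and under $P$ is $O(n^{-1/2})$. Hence $\hat v^{\hat k}\to V^*$ under these alternatives too, and the same normal limit holds. ∎

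### B.6 Proofs of Corollaries 10 and 11: Explicit Designs

Let $\mathscr T'\subset\mathscr T$ be spanned by $e_1=T\beta_{rM}J^{-1}s_M$ and $e_2=\sqrt{v_2}\,Zs_r$. Then $\dot\xi(e_k)=v_k$ and $Q_\pi(e_k)=v_k\mu_k$, and the two observed scores are orthogonal. Restricting (3) to $\mathscr T'$ gives
$$V(\pi)\ge\underline V(\pi):=v_1/\mu_1+v_2/\mu_2.$$
When $\underline V(\pi)$ is finite, the unique maximizer in $\mathscr T'$ is $h^\circ=e_1/\mu_1+e_2/\mu_2$.

Suppose that $q_1$ depends only on $|T|$ and $q_2$ only on $(|T|,|Z|)$. Symmetry gives $E[q_1T]=0$ and $E[q_2Z\mid T,R]=0$. Ellipticity gives $E[U\mid Z]=v_2^{-1/2}\beta_{Mt}Z$. Moreover, $C$ is centered and independent of $(T,U,R)$. For every $h\in\mathscr T$, it follows that
$$E[q_1e_1h_1]=\mu_1\beta_{rM}A_{Mt},\qquad E[q_2e_2h_2]=\mu_2A_{rM}\beta_{Mt}.$$
So $h^{\circ\Delta}$ is an influence function, and $V=\underline V$ for such designs.

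Any design can be replaced by $\big(E[q_1\mid|T|],\,E[q_2\mid|T|,|Z|]\big)$. This is again a design because $Z$ is independent of $(C,T)$. The replacement preserves the cost and, as $j$ is even, both $\mu_1$ and $\mu_2$. This proves (10).

Now apply Step 1 of B.4 with $\mathscr T'$ in place of $\mathscr T$. It shows that the maximum of $\Psi$ over $\mathscr T'\times[0,\infty)$ is $\min_{K\le b}\underline V=V^*$. Hence a global maximizer has $h^*\in\mathscr T'$, and (16) forces $h^*=h^\circ$. This yields the stated leverages.

Both leverages are almost surely positive. So $\lambda^*=0$ would force complete sampling, which exceeds the budget. Thus $\lambda^*>0$. Since $Z$ has a positive density, $P(N_2<0\mid X_{C,t})>0$, and every optimal design has $P(q_2=0)>0$.

The criterion in (5) is convex and, by Fatou's lemma, lower semicontinuous in $L^2$. It therefore attains its finite minimum on the weakly compact set of feasible designs, say at $\pi'$. Since $g_2>0$ almost surely, so is $q_2'$, and $\pi'$ is not optimal. The criterion is the variance of an influence function, so $V^{\rm res}\ge V(\pi')>V^*$.

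If $j$ is constant, $N_1$ is strictly increasing in $|T|$ and $N_2$ is strictly increasing in $|Z|$. Ties have probability zero. The unique optimal design therefore has the stated form, and (10) becomes (11).

For Corollary 11, delete the response and take $e_1=Ts_M/J$. The same argument gives $V^*=\min1/(J\,E[q_1T^2])$ over $E[q_1]\le b/c_1$. The denominator is maximized by selecting the largest values of $T^2$. ∎

### B.7 Proof of Theorem 12: Price of the Causal Order

In a free-order design, each $p_\delta$ is still a function of $G_\delta(X)$. Hence (3) and (4) hold with
$$Q_\pi(h)=\sum_\delta E\big[p_\delta\,E[h\mid G_\delta(X)]^2\big].$$
Mixing with $\bar\pi$ and applying Lemma 7 shows that $V^{\rm free}$ is the infimum of $V(\pi)$ over feasible free-order designs. In particular, $V^{\rm free}\le V^*$.

*Upper bound.* Take a feasible free-order design. Whenever it would measure $X_r$ first, measure both $X_M$ and $X_r$ instead. The result follows the causal order. By Jensen's inequality, $Q_\pi$ does not decrease. The cost grows by at most the factor $1/\kappa$, where $\kappa=c_2/(c_1+c_2)$. Multiplying $q$ by $\kappa$ restores the budget and retains at least the fraction $\kappa$ of $Q_\pi$. By (4), $V^*\le V^{\rm free}/\kappa$.

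*Sharpness.* It suffices to take $d_M=1$, since further mediators can be independent Gaussian noise with zero coefficients. Let $\beta_{Mt}=\beta_{rM}=1$ and let all other coefficients vanish.

Take independent variables $C,T,R,R',\sigma$. Here $C$ and $T$ are standard normal, and $\sigma$ is a uniform random sign. The variables $R$ and $R'$ have a common symmetric density supported in $[-\frac12,\frac12]$, with finite Fisher information $j$. Set $U=\sigma+\eta R'$ with $0<\eta<1$. Then $J=j/\eta^2$ and $X_r-X_t=U+R$.

A feasible design in causal order has $(c_1+c_2)E[q_2]\le b$. Taking $h$ proportional to $s_rU$ in (3) gives $V(\pi)\ge1/(jE[q_2U^2])$. Since $|U|\le1+\eta$,
$$V^*\ge\frac{c_1+c_2}{jb(1+\eta)^2}. \tag{17}$$

As $\eta\downarrow0$, the function $\varphi^F$ in (7) converges in $L^2$ to $\sigma s_r(R)/j$. This limit is a function of $\sigma+R$, because $\sigma=\mathrm{sign}(\sigma+R)$. It can be approximated in $L^2$ by $\psi(\sigma+R)$ with $\psi$ bounded and continuous, and $\psi(X_r-X_t)\to\psi(\sigma+R)$ in $L^2$. Hence $F=E[\varphi^F\mid X_{C,t,r}]$ satisfies
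$$E[(\varphi^F-F)^2]\to0,\qquad E[F^2]\to1/j.$$

Fix a small $\rho>0$ and put $p=(b-\rho c_1)/c_2\in(\rho,1)$. Measure both variables with probability $\rho$, and only the response with probability $p-\rho$. This design costs $b$. The function
$$\varphi=\frac{I(X_r\text{ is measured})}{p}\,F+\frac{D_2}{\rho}\,(\varphi^F-F)$$
satisfies $E[\varphi\mid X]=\varphi^F$, so it is an influence function. Its variance is $E[F^2]/p+E[(\varphi^F-F)^2]/\rho$. Letting first $\eta\downarrow0$ and then $\rho\downarrow0$ gives
$$\limsup_{\eta\downarrow0}V^{\rm free}\le\frac{c_2}{jb}.$$
Together with (17) and the upper bound, this shows that $V^*/V^{\rm free}\to1+c_1/c_2$. ∎
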